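# A SHARP SQUARE-ROOT BARRIER FOR THE SENSITIVITY OF EQUILIBRIUM PROBLEMS SOLVABLE ON SEGMENTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider set-valued equilibrium problems on a bounded convex set $\Omega$ with nonempty interior in a normed space of dimension at least two, assuming only that they are solvable on every segment. Let $\rho$ be the supremum of the turning radii of closed curves in $\Omega$ that pass through some point in two opposite directions. We prove that for every such problem, every $r<\rho$ and all small $\delta$, there are two segments within Hausdorff distance $\delta$ having solutions at least $\sqrt{2r\delta}$ apart. Conversely, for every $r>\rho$ we construct a strongly monotone problem in this class whose solutions move by at most $\sqrt{2r\delta}$ for small $\delta$. We compute $\rho$ for Euclidean balls and for convex bodies in the Euclidean plane. The metric projection has the optimal constant on balls of dimension at least three, whereas on a disc certain variational inequalities are more stable than every minimization problem. We also obtain a lower bound for Lipschitz constants of approximate solution maps with small values, and restrictions on the Hölder exponents of pseudomonotone problems.

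2020 *Mathematics Subject Classification.* 49K40, 90C31, 49J40, 52A10.

*Key words and phrases.* Equilibrium problem, Hölder/Lipschitz continuity, lower bound, bounded curvature, monotonicity.

## 1. Introduction

The equilibrium problem [8] gives a common form to minimization problems, variational inequalities and noncooperative games. A basic question is how far its solutions move when the constraint set is perturbed. Hölder estimates under strong monotonicity or pseudomonotonicity were obtained in [16] for variational inequalities and in [3, 4, 7] for vector and set-valued equilibrium problems.

Anh, Danh, Duoc and Grace [2] recently treated efficient solutions of set-valued problems. Their Theorem 3.3 concerns quasimonotone objective maps that are strongly pseudomonotone of order $\gamma$ and upper $\alpha$-Hölder in the second argument. For $\beta$-Hölder constraints it gives the exponent $\alpha\beta/\gamma$. Under convexity and Lipschitz assumptions, their Theorem 3.11 shows that $\varepsilon$-approximate solution maps are Lipschitz, with a constant of order $1/\varepsilon$.

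The negative results known to us for these problems are individual examples. The classical one is the metric projection in a Hilbert space, which is $1/2$-Hölder in the convex set and no better; see [6, 11], and [14] for uniformly convex spaces. Such an example leaves open whether another objective map could be more stable. In finite dimensions convex geometry does not forbid this, since the Steiner point selects a point from each compact convex set in a Lipschitz way [15].

Our objective is to bound the sensitivity of all objective maps from below, with the best constant. Let $\omega_F(\delta)$ be the supremum of the distances between solutions on two segments within Hausdorff distance $\delta$. For a bounded convex set $\Omega$ with nonempty interior, in dimension at least two, we prove that
$$\inf_F\ \liminf_{\delta\downarrow0}\frac{\omega_F(\delta)}{\sqrt\delta}=\inf_F\ \limsup_{\delta\downarrow0}\frac{\omega_F(\delta)}{\sqrt\delta}=\sqrt{2\rho(\Omega)}. \tag{1}$$
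Here $F$ ranges over all objective maps for which the problem is solvable on every segment. No continuity, convexity or monotonicity is assumed.

The number $\rho(\Omega)$ is the largest turning radius with which a vehicle that only drives forward can turn around in $\Omega$ and then turn back. Paths of bounded curvature go back to Dubins [12], and their reachable sets in convex polygons are studied in [1]. We are not aware of an earlier link between them and sensitivity analysis.

Section 2 contains definitions and a basic lemma. Section 3 proves (1) and a lower bound for approximate solutions. Section 4 computes $\rho$ in Euclidean cases, and then determines how far the exponent of [2, Theorem 3.3] can be raised on convex parameter sets. Section 5 concludes.

## 2. Preliminaries

Let $\mathbb X,\mathbb Y$ be normed spaces with $\dim\mathbb X\ge2$ and $\mathbb Y\neq\{0\}$, and with closed unit balls $\mathbb B_{\mathbb X},\mathbb B_{\mathbb Y}$. Let $C\subseteq\mathbb Y$ be a pointed convex cone, and let $H$ denote the Hausdorff distance. Unless stated otherwise, $\Omega\subseteq\mathbb X$ is bounded and convex with nonempty interior.

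For $F:\Omega\times\Omega\rightrightarrows\mathbb Y$, $K\subseteq\Omega$ and $\varepsilon\ge0$, the efficient and approximate efficient solution sets of [2] are
$$\begin{aligned}\operatorname{Sol}(K)&=\{x\in K: F(x,y)\cap C\ne\emptyset\ \text{ for all }y\in K\},\\ \widetilde{\operatorname{Sol}}(\varepsilon,K)&=\{x\in K: F(x,y)\cap(\varepsilon\mathbb B_{\mathbb Y}+C)\ne\emptyset\ \text{ for all }y\in K\}.\end{aligned}$$
For real-valued $F$ we take $C=\mathbb R_+$. The lower bound in (1) uses only the following property, known in choice theory as Chernoff's condition [10]:
$$x\in\operatorname{Sol}(K),\quad x\in K'\subseteq K\quad\Longrightarrow\quad x\in\operatorname{Sol}(K'). \tag{2}$$

Let $\mathcal I$ be the family of closed segments in $\Omega$, including singletons, with the metric $H$.

**Definition 2.1.** The map $F$ is *admissible* if $\operatorname{Sol}(K)\ne\emptyset$ for all $K\in\mathcal I$. In that case we set
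$$\omega_F(\delta)=\sup\{\|x-x'\|: K,K'\in\mathcal I,\ H(K,K')\le\delta,\ x\in\operatorname{Sol}(K),\ x'\in\operatorname{Sol}(K')\}.$$
We denote by $\underline c(F)$ and $\overline c(F)$ the lower and upper limits of $\omega_F(\delta)/\sqrt\delta$ as $\delta\downarrow0$.

If $\underline c(F)<\infty$, then $\omega_F(0+)=0$, so $\operatorname{Sol}$ is single-valued and continuous on $\mathcal I$.

**Definition 2.2.** A *loop* is a periodic $C^1$, piecewise $C^2$ map $\Gamma:\mathbb R\to\mathbb X$ with $\Gamma'\neq0$. Its *curvature* is
$$k(\Gamma)=\sup_t\frac{\operatorname{dist}(\Gamma''(t),\mathbb R\Gamma'(t))}{\|\Gamma'(t)\|^2}.$$
It is *reversing* if there are $t_0,t_1$ such that $\Gamma(t_1)=\Gamma(t_0)$ and $\Gamma'(t_1)$ is a negative multiple of $\Gamma'(t_0)$. The *reversal radius* of $\Omega$ is
$$\rho(\Omega)=\sup\{1/k(\Gamma):\Gamma\text{ is a reversing loop in }\Omega\}.$$

In an inner product space, $k(\Gamma)$ is the usual maximal curvature. A homothety of ratio $s$ divides it by $s$.

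**Example 2.3.** Take two externally tangent discs of radius $r$ in the Euclidean plane. Run counterclockwise around their convex hull, inserting one full counterclockwise turn along each circle. This loop has curvature $1/r$ and passes through the contact point in two opposite directions. A small affine copy of it shows that $\rho(\Omega)>0$ for every $\Omega$.

**Lemma 2.4.** *Let $F$ be admissible and let $\operatorname{Sol}$ be Hausdorff continuous on $\mathcal I$. If $m\in\operatorname{Sol}([a,b])$, $x\in[m,b]$ and $y\in[x,b]$, then $x\in\operatorname{cl}\operatorname{Sol}([x,y])$.*

*Proof.* We may assume $y\ne x$. The set
$$E=\{z\in[m,x]:z\in\operatorname{cl}\operatorname{Sol}([z,b])\}$$
is closed by continuity and contains $m$ by (2). Let $z^*$ be its point nearest to $x$, and suppose $z^*\neq x$. For $z\in\,]z^*,x[$ close to $z^*$, continuity gives $z'\in\operatorname{Sol}([z,b])$ so close to $z^*$ that $z'\in[z,x]$. By (2), $z'\in E$, contradicting the choice of $z^*$.

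Hence $x\in E$. The points of $\operatorname{Sol}([x,b])$ close to $x$ lie in $[x,y]$, and (2) completes the proof. □

## 3. Optimal Hölder bounds for set-valued equilibrium problems

### 3.1. The lower bound

The idea is to label each point of a loop according to whether it solves the tangent segment ahead of it or the one behind it. A change of label forces a large displacement of the solution, and a reversing loop must carry both labels.

Let $F$ be as in Lemma 2.4, and let $\Gamma$ be a loop with $\Gamma(\mathbb R)+\tau\mathbb B_{\mathbb X}\subseteq\Omega$ for some $\tau>0$. Put $v=\Gamma'/\|\Gamma'\|$ and
$$I^\pm(t)=[\Gamma(t),\Gamma(t)\pm\tau v(t)],\qquad T^\pm=\{t:\Gamma(t)\in\operatorname{cl}\operatorname{Sol}(I^\pm(t))\}.$$
If the segment $I^-(t)\cup I^+(t)$ has a solution in $I^\mp(t)$, then $t\in T^\pm$ by Lemma 2.4. Thus $T^+\cup T^-=\mathbb R$.

**Lemma 3.1.** *Let $0<r<1/k(\Gamma)$. There is $\delta_0>0$, depending only on $\Gamma,\tau,r$, such that if $T^+$ and $T^-$ are both nonempty, then $\omega_F(\delta)\ge\sqrt{2r\delta}$ for $0<\delta\le\delta_0$.*

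*Proof.* Fix $r'\in\,]r,1/k(\Gamma)[$ and put $d=\sqrt{2r'\delta}$. By periodicity there are $a\in T^+$ and $b\in T^-$ with $b-a$ at least one period. Divide $\Gamma|_{[a,b]}$ into the least number of arcs of equal length $l\le d$. Then $l=d+O(d^2)$. All implied constants in this proof depend only on $\Gamma$.

Let $s'$ be the first node after $a$ that lies in $T^-$, and let $s$ be the preceding node. Then $s\in T^+$. We have $l=(s'-s)\|\Gamma'(s)\|+O(l^2)$ and
$$\Gamma(s')-\Gamma(s)=l\,v(s)+O(l^2). \tag{3}$$
For $t\in[s,s']$, the distance from $\Gamma''(t)$ to $\mathbb Rv(s)$ is at most $k(\Gamma)\|\Gamma'(s)\|^2+O(l)$. Taylor's formula gives
$$\operatorname{dist}(\Gamma(s')-\Gamma(s),\mathbb Rv(s))\le\tfrac12k(\Gamma)l^2+O(l^3).$$
For small $\delta$ the right-hand side is at most $\delta$. Together with (3), this yields $y\in I^+(s)\setminus\{\Gamma(s)\}$ with $\|y-\Gamma(s')\|\le\delta$. Symmetrically, there is $y'\in I^-(s')\setminus\{\Gamma(s')\}$ with $\|y'-\Gamma(s)\|\le\delta$.

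The segments $K=[\Gamma(s),y]$ and $K'=[y',\Gamma(s')]$ satisfy $H(K,K')\le\delta$. By (2), $\Gamma(s)\in\operatorname{cl}\operatorname{Sol}(K)$ and $\Gamma(s')\in\operatorname{cl}\operatorname{Sol}(K')$. Hence $\omega_F(\delta)\ge d+O(d^2)\ge\sqrt{2r\delta}$ for small $\delta$. □

**Theorem 3.2.** *Let $0<r<\rho(\Omega)$. There is $\delta_0>0$, depending only on $\Omega$ and $r$, with the following property. Assume that*

(i) *$F$ is admissible;*

(ii) *$\operatorname{Sol}$ is Hausdorff continuous on $\mathcal I$.*

*Then $\omega_F(\delta)\ge\sqrt{2r\delta}$ for $0<\delta\le\delta_0$. Under* (i) *alone, $\underline c(F)\ge\sqrt{2\rho(\Omega)}$.*

*Proof.* Choose a reversing loop in $\Omega$ with $1/k(\Gamma)>r$. A slight contraction towards an interior point preserves this inequality and gives $\Gamma(\mathbb R)+\tau\mathbb B_{\mathbb X}\subseteq\Omega$ for some $\tau>0$. At the reversal times we have $I^\pm(t_0)=I^\mp(t_1)$. Since $t_0\in T^+\cup T^-$, both sets are nonempty, and Lemma 3.1 applies.

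For the last assertion we may suppose $\underline c(F)<\infty$, which implies (ii). □

We now state a consequence for parametric problems.

**Corollary 3.3.** *Let $\Omega$ be any convex set not contained in a line, and let $0<\beta\le1$. Assume that $\operatorname{Sol}$ is single-valued on $\mathcal I$. Then there is a globally $\beta$-Hölder map $K:[0,1]\to\mathcal I$ such that $\lambda\mapsto\operatorname{Sol}(K(\lambda))$ is not Hölder of any order greater than $\beta/2$ on any neighborhood of $0$.*

*Proof.* Apply Theorem 3.2 to a triangle $\Delta\subseteq\Omega$, within its plane. We obtain $c>0$, numbers $\delta_j\to0$, and pairs of segments within distance $\delta_j$ whose solutions satisfy $\|x_j-x_j'\|\ge c\sqrt{\delta_j}$. By (2), we may shorten these segments to $[x_j,y_j]$ and $[y_j',x_j']$, so that the endpoint pairs $e_j=(x_j,y_j)$ and $e_j'=(y_j',x_j')$ are within $\delta_j$ in the maximum norm.

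Passing to a subsequence, assume $\delta_j\le4^{-j}$ and $\|e_j-e_\infty\|\le4^{-j}$ for all $j\ge1$. Define $e:[0,1]\to\Delta^2$ by
$$e(0)=e_\infty,\qquad e(2^{-j})=e_j,\qquad e(2^{-j}+\delta_j^{1/\beta})=e_j',\qquad e(1)=e_1',$$
and linear interpolation. Each dyadic interval consists of two pieces on which $e$ has a uniformly bounded $\beta$-Hölder constant. Also $\|e(\lambda)-e(0)\|=O(\lambda^2)$. Hence $e$ is $\beta$-Hölder.

Let $K(\lambda)$ be the segment with endpoints $e(\lambda)$. Over the parameter increment $h_j=\delta_j^{1/\beta}$ at $2^{-j}$, the solution moves by at least $c\,h_j^{\beta/2}$. □

### 3.2. Problems with a nearly optimal constant

We now show that reversing loops are the only obstruction. For each point and each line through it, we must choose a half-line on which that point will be a solution. These binary choices are subject to pairwise constraints. To solve them we adapt the implication-graph criterion for 2-satisfiability of Aspvall, Plass and Tarjan [5].

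Fix $r>\rho(\Omega)$ and $\theta\in\,]0,1/2[$, and put $m(t)=\min\{\theta,t/(2r)\}$. Let
$$M=\{(x,v):x\in\Omega,\ \|v\|=1\},$$
and write $z^*=(x,-v)$ for $z=(x,v)$. We say that there is a *step* $(x,v)\to(x',v')$ if $t=\|x'-x\|>0$ and $u=(x'-x)/t$ satisfies
$$\operatorname{dist}(u,\mathbb R_+v)<m(t),\qquad\operatorname{dist}(u,\mathbb R_+v')<m(t). \tag{4}$$
The steps form a relatively open subset of $M\times M$. Write $z\rightsquigarrow w$ if $w$ is reached from $z$ by finitely many steps, possibly none. Reversing the steps shows that $z\rightsquigarrow w$ implies $w^*\rightsquigarrow z^*$.

**Lemma 3.4.** *If $\theta$ is small enough, no $z\in M$ satisfies $z\rightsquigarrow z^*\rightsquigarrow z$.*

*Proof.* Suppose that a closed chain of steps $(x_i,v_i)$ passes through $z$ and $z^*$. We smooth it into a reversing loop. Put $h=\sqrt\theta$. The implied constants below depend only on $r$ and $\Omega$, and not on the chain.

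Let $p$ be the periodic unit-speed polygonal path through the $x_i$. Let $V$ be affine along each edge and equal to $v_i$ at the $i$th vertex.

If $u,v$ are unit vectors and $\|u-\lambda v\|<m(t)$ with $\lambda\ge0$, then $|\lambda-1|<m(t)$. Hence $\|u-v\|<2m(t)$ and $\operatorname{dist}(v,\mathbb Ru)<m(t)/(1-\theta)$. Thus (4) gives, away from the vertices,
$$\|V-p'\|\le2\theta,\qquad\|V'\|\le\frac2r,\qquad\operatorname{dist}(V',\mathbb Rp')\le\frac1{(1-\theta)r}. \tag{5}$$

Set $y(s)=h^{-1}\int_s^{s+h}p$. This curve is $C^1$ and piecewise quadratic. By (5),
$$y=p+O(h),\qquad y'=V+O(h),\qquad \|y'\|=1+O(h),$$
and $p'(t)=y'(s)+O(h)$ for almost all $t\in[s,s+h]$. Moreover,
$$y''(s)=\frac{p'(s+h)-p'(s)}h=\frac1h\int_s^{s+h}V'+O(h).$$
Consequently,
$$\|y''\|=O(1),\qquad\operatorname{dist}(y'',\mathbb Ry')\le1/r+O(h). \tag{6}$$

Let $a,b$ be the times at which the chain visits $z,z^*$. Then $y(a)-y(b)$ and $y'(a)+y'(b)$ are $O(h)$. Since $\|V(a)-V(b)\|=2$, (5) shows that $a$ and $b$ are at least $r$ apart modulo the period. In particular, the period is at least $2r$.

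Fix a smooth function $\chi$ with compact support in $]-r,r[$ and equal to $1$ near $0$. Add to $y$ the periodic extension of
$$\chi(s-b)\big[y(a)-y(b)-(s-b)(y'(a)+y'(b))\big].$$
This term and its first two derivatives are $O(h)$. The new curve has equal values and opposite derivatives at $a$ and $b$. By (6), it is a reversing loop of curvature at most $1/r+O(h)$, lying within $O(h)$ of $\Omega$.

Since $\Omega$ is convex and contains a ball, a homothety of ratio $1-O(h)$ about the center of that ball moves the loop into $\Omega$. Hence $\rho(\Omega)\ge r-O(h)$, which is false for small $\theta$. □

**Theorem 3.5.** *Let $r>\rho(\Omega)$. There exist an admissible $F:\Omega\times\Omega\to\mathbb R$ and $\eta,\delta_0>0$ such that*

(a) *$F(x,x)=0$ and $F(x,\cdot)$ is $1$-Lipschitz for all $x\in\Omega$;*

(b) *$F(x,y)+F(y,x)\le-\eta\|x-y\|^2$ for all $x,y\in\Omega$;*

(c) *for arbitrary $K,K'\subseteq\Omega$ with $H(K,K')\le\delta\le\delta_0$, all $x\in\operatorname{Sol}(K)$ and $x'\in\operatorname{Sol}(K')$ satisfy $\|x-x'\|\le\sqrt{2r\delta}$.*

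*Proof.* Take $\theta$ as in Lemma 3.4.

◇ *Choice of half-lines.* Call $U\subseteq M$ *consistent* if it is closed under steps and $U\cap U^*=\emptyset$. By Zorn's lemma there is a maximal consistent set $U$. We claim that $U\cup U^*=M$.

Suppose $z,z^*\notin U$. By Lemma 3.4, after interchanging them if necessary, $z\not\rightsquigarrow z^*$. Let $N=\{w:z\rightsquigarrow w\}$. If $w,w^*\in N$, then $z\rightsquigarrow w\rightsquigarrow z^*$, which is excluded. If $w\in N$ and $w^*\in U$, then $w^*\rightsquigarrow z^*$ gives $z^*\in U$, which is also excluded. So $U\cup N$ is consistent, contradicting maximality.

Let $Z$ be the closure of $U$ in $M$. Then $Z\cup Z^*=M$. No step leads from $Z$ to $Z^*$, since by openness such a step would yield one from $U$ to $U^*$. Define the closed sets $P(x)$ and the function $F$ by
$$P(x)=\{x\}\cup\{x+tv:t>0,\ (x,v)\in Z\},\qquad F(x,y)=-\operatorname{dist}(y,P(x)).$$
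Then (a) holds, and $x\in K$ is a solution exactly when $K\subseteq P(x)$.

◇ *Admissibility.* Singletons are solvable by (a). For $a\ne b$, put $v=(b-a)/\|b-a\|$. The sets
$$\{x\in[a,b]:(x,v)\in Z\}\cup\{b\},\qquad\{x\in[a,b]:(x,-v)\in Z\}\cup\{a\}$$
are nonempty and closed, and they cover $[a,b]$. They therefore share a point $x$, and $[a,b]\subseteq P(x)$.

◇ *The estimates.* Let $t=\|x'-x\|>0$ and $u=(x'-x)/t$. We claim that
$$\max\{\operatorname{dist}(x',P(x)),\operatorname{dist}(x,P(x'))\}\ge t\,m(t)=\min\Big\{\theta t,\frac{t^2}{2r}\Big\}. \tag{7}$$
Otherwise, since $m(t)<1$, there are $(x,v),(x',w)\in Z$ with $\operatorname{dist}(u,\mathbb R_+v)<m(t)$ and $\operatorname{dist}(-u,\mathbb R_+w)<m(t)$. Then $(x,v)\to(x',-w)$ is a step from $Z$ to $Z^*$, a contradiction.

Now (7) gives (b) with $\eta=\min\{\theta/\operatorname{diam}\Omega,\,1/(2r)\}$. In (c), the left-hand side of (7) is at most $\delta$, so $t\le\max\{\delta/\theta,\sqrt{2r\delta}\}$. It suffices to take $\delta_0=2r\theta^2$. □

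Theorems 3.2 and 3.5 together give our main result.

**Theorem 3.6.** *With both infima taken over all admissible maps,*
$$\inf_F\underline c(F)=\inf_F\overline c(F)=\sqrt{2\rho(\Omega)}.$$

### 3.3. Approximate solutions

The Lipschitz constant in [2, Theorem 3.11] tends to infinity as $\varepsilon\downarrow0$. The next result shows that such a blow-up occurs in every problem whose approximate solution sets on segments are nonempty and have diameters tending uniformly to zero.

**Theorem 3.7.** *Let $0<r<\rho(\Omega)$. There is $D_0>0$, depending only on $\Omega$ and $r$, with the following property. For any $F$ and $\varepsilon\ge0$, assume that*

(i) *the sets $\widetilde{\operatorname{Sol}}(\varepsilon,K)$, $K\in\mathcal I$, are nonempty and have diameter at most $D$, where $0<D\le D_0$;*

(ii) *$\widetilde{\operatorname{Sol}}(\varepsilon,\cdot)$ is $L$-Lipschitz on $\mathcal I$ for the Hausdorff distance.*

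*Then $LD\ge r/2$.*

*Proof.* These sets are the exact solution sets for $F+\varepsilon\mathbb B_{\mathbb Y}$. Theorem 3.2 gives $\sqrt{2r\delta}\le D+L\delta$ for $0<\delta\le\delta_0$. Take $D_0=\sqrt{r\delta_0/2}$ and $\delta=2D^2/r$. □

The order $1/D$ cannot be improved.

**Example 3.8.** Let $\Omega=R\mathbb B_{\mathbb X}$ in an inner product space, and let $F(x,y)=\langle x,y-x\rangle$. For compact convex $K$, the solution is the metric projection of $0$ onto $K$. Since $F(x,x')+F(x',x)=-\|x-x'\|^2$ and $F(x,\cdot)$ is $R$-Lipschitz,
$$\omega_F(\delta)\le\sqrt{2R\delta},\qquad\operatorname{diam}\widetilde{\operatorname{Sol}}(\varepsilon,K)\le D:=\sqrt{2\varepsilon}. \tag{8}$$

To estimate $L$ we use the convex combination argument of [2]. Let $\varepsilon>0$, $H(K,K')\le\delta$ and $\varepsilon'=\varepsilon+4R\delta$. Since $F(\cdot,y)$ is $3R$-Lipschitz, each $x\in\widetilde{\operatorname{Sol}}(\varepsilon,K)$ is within $\delta$ of some $x'\in\widetilde{\operatorname{Sol}}(\varepsilon',K')$. Let $x_0\in\operatorname{Sol}(K')$. By concavity of $F(\cdot,y)$,
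$$x_0+(\varepsilon/\varepsilon')(x'-x_0)\in\widetilde{\operatorname{Sol}}(\varepsilon,K').$$
This point is within $(4R\delta/\varepsilon')\sqrt{2\varepsilon'}$ of $x'$. So we may take $L=1+8R/D$.

## 4. Applications

### 4.1. Euclidean balls and planar convex bodies

**Theorem 4.1.** *Let $\Omega=R\mathbb B_{\mathbb X}$ in an inner product space of dimension at least three. Then $\rho(\Omega)=R$, and the metric projection attains both infima in* (1).

*Proof.* Theorem 3.2 and (8) give $\rho(\Omega)\le R$. For orthonormal $e_1,e_2,e_3$ and a positive integer $N$, put
$$\Gamma(t)=R\Big(\cos t\;e_1+\sin t\,\Big(\cos\frac t{2N}\,e_2+\sin\frac t{2N}\,e_3\Big)\Big).$$
This loop lies in $\Omega$ and is reversing, with $t_0=0$ and $t_1=2\pi N$. Its curvature is $(1+O(1/N))/R$. Let $N\to\infty$. □

In the plane the answer is different. For a planar convex body $\Omega$, let $r_1(\Omega)$ be its inradius. Let $r_2(\Omega)$ be the largest common radius of two discs in $\Omega$ with disjoint interiors. We write $J$ for the counterclockwise rotation by $\pi/2$.

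We use the following classical facts [9]. Every planar set of diameter $w$ lies in a convex body of constant width $w$. Such a body is strictly convex. Its boundary point $b(n)$ with outer unit normal $n$ satisfies $b(n)-b(-n)=wn$. Its radii of curvature are at most $w$, so $b$ is Lipschitz.

**Theorem 4.2.** *For every compact convex set $\Omega$ with nonempty interior in the Euclidean plane, $\rho(\Omega)=r_2(\Omega)$.*

*Proof.* By convexity, two equal discs in $\Omega$ can be moved towards each other until they touch. Example 2.3 then gives $\rho(\Omega)\ge r_2(\Omega)$.

Suppose that a unit-speed reversing loop $\Gamma$ in $\Omega$ satisfies $1/k(\Gamma)>r>r_2(\Omega)$. We shall derive a contradiction.

◇ *Enclosing the loop.* We first prove a form of Blaschke's rolling theorem. Let $h$ be the support function of $\Gamma(\mathbb R)$, and put $G(\xi)=h(\xi)-r\|\xi\|$. For a unit vector $\xi_0$, let $t$ maximize $\langle\Gamma(t),\xi_0\rangle$. Then $v=\Gamma'(t)\perp\xi_0$, and $\|\Gamma''\|\le1/r$ gives
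$$h(\xi)\ge\langle\Gamma(t),\xi\rangle+\max_s\Big(s\langle v,\xi\rangle-\frac{s^2\|\xi\|}{2r}\Big)=\langle\Gamma(t),\xi\rangle+\frac{r\langle v,\xi\rangle^2}{2\|\xi\|}.$$
Near $\xi_0$ we have $\|\xi\|=\langle\xi_0,\xi\rangle+\langle v,\xi\rangle^2/(\|\xi\|+\langle\xi_0,\xi\rangle)$. Therefore
$$G(\xi)\ge\langle\Gamma(t)-r\xi_0,\xi\rangle+o(\|\xi-\xi_0\|^2),$$
with equality at $\xi_0$. By homogeneity, the lower second symmetric derivative of $G$ is nonnegative along every line missing the origin. So $G$ is convex on these lines, and by continuity everywhere.

Thus $G$ is the support function of a compact convex set $W_0$ with $\operatorname{conv}\Gamma(\mathbb R)=W_0+r\mathbb B_{\mathbb X}$. Since $r>r_2(\Omega)$, we have $\operatorname{diam}W_0<2r$. Hence $W_0$ lies in the interior of a body $W$ of constant width $2r$.

The Lipschitz curve $t\mapsto\Gamma(t)+rJ\Gamma'(t)-b(J\Gamma'(t))$ has zero area. After a small translation of $W$, we may therefore assume
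$$\Gamma(t)+rJ\Gamma'(t)\ne b(J\Gamma'(t))\quad\text{for all }t. \tag{9}$$

◇ *An odd function of the direction.* For $x\in\operatorname{int}(W+r\mathbb B_{\mathbb X})$ and a unit vector $v$, put
$$c^\pm=x\pm rJv,\qquad q=\langle c^+-b(Jv),Jv\rangle\in\,]-2r,2r[.$$
If $q<0$, the line $c^++\mathbb Rv$ meets $\operatorname{int}W$. If $q>0$, the line $c^-+\mathbb Rv$ does. If $q=0$, both lines support $W$. Define
$$g(x,v)=\langle x,v\rangle-\begin{cases}\min\{\langle w,v\rangle:w\in W\cap(c^++\mathbb Rv)\},&q\le0,\\ \max\{\langle w,v\rangle:w\in W\cap(c^-+\mathbb Rv)\},&q\ge0.\end{cases}$$
The two formulas agree at $q=0$, because $b(Jv)-b(-Jv)\perp v$. By strict convexity, $g$ is continuous. Replacing $v$ by $-v$ interchanges $c^\pm$ and changes the sign of $q$, so $g(x,-v)=-g(x,v)$. Since $\Gamma$ is reversing, the continuous periodic function $f(t)=g(\Gamma(t),\Gamma'(t))$ has a zero.

◇ *Every zero is an upward crossing.* Along $\Gamma$, the one-sided derivatives of $c^\pm$ are $(1\mp r\kappa)\Gamma'$, where $\kappa$ is the signed curvature. They are positive multiples of $\Gamma'$. At a zero of $f$ we have $q\ne0$ by (9).

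If $q<0$, then $c^+$ is the initial endpoint of a chord through $\operatorname{int}W$, and it enters $W$ transversally. If $q>0$, then $c^-$ is the final endpoint of such a chord, and it leaves $W$ transversally. In both cases $f$ is negative just before the zero and positive just after it.

A continuous periodic function that has a zero cannot behave in this way at all of its zeros. This is the required contradiction. □

Minimization problems obey a stronger lower bound.

**Theorem 4.3.** *Let $\Omega$ be as in Theorem 4.2, and let $\varphi:\Omega\to\mathbb R$ attain its minimum on every segment. Then $F(x,y)=\varphi(y)-\varphi(x)$ satisfies $\underline c(F)\ge\sqrt{2r_1(\Omega)}$.*

*Proof.* We may assume that $\operatorname{Sol}$ is single-valued and continuous on $\mathcal I$. Let $\Gamma$ be any circle in $\operatorname{int}\Omega$. By Lemma 3.1, it suffices to show that $T^+$ and $T^-$ are nonempty.

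Suppose that $T^-=\emptyset$; the other case is symmetric. The solution on $I^-(t)\cup I^+(t)$ is then $\Gamma(t)-a(t)v(t)$ with $a(t)>0$. By continuity, $a(t)\ge a_0>0$.

Circumscribe about $\Gamma$ a regular polygon with sides shorter than $2a_0$, oriented like $\Gamma$. By Lemma 2.4, the initial vertex of each side is the unique minimizer on that side. So $\varphi$ increases strictly from each vertex to the next, which is impossible. □

**Example 4.4.** The hunting intensities in the Lotka–Volterra model of [2] take values in $[0,1]^2$. With the Euclidean norm, this square has $r_1=1/2$ and $r_2=1/(2+\sqrt2)$. The infimum in (1) is $\sqrt{2-\sqrt2}\approx0.765$, whereas every admissible minimization problem has $\underline c(F)\ge1$.

On a disc, the gain over minimization is achieved by explicit variational inequalities.

**Theorem 4.5.** *Let $\Omega$ be a closed Euclidean disc of radius $R$. Then the infima in* (1) *equal $\sqrt R$. They are approached by maps $F(x,y)=\langle A(x),y-x\rangle$ with $A$ strongly monotone and $C^1$. Among admissible minimization problems, the least constant is $\sqrt{2R}$.*

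*Proof.* The two values follow from Theorems 3.6, 4.2 and 4.3 and from (8). For the remaining assertion, by scaling it suffices to make $\overline c(F)^2$ at most $1+o(1)$ on each centered disc of radius $R<1$, and then let $R\uparrow1$.

For $s=\|x\|$ and $\theta>0$, put
$$A(x)=a(s)x+b(s)Jx,\qquad a(s)=\theta+\frac{s}{(1-s^2)^{3/2}},\qquad b(s)=\frac1{1-s^2}.$$
This map is $C^1$. In the polar frame, the symmetric part of $DA$ is
$$\begin{pmatrix}a+sa'&sb'/2\\ sb'/2&a\end{pmatrix}.$$
For $\theta=0$ it has nonnegative diagonal and determinant $2s^2/(1-s^2)^4$. So $A$ is strongly monotone with modulus $\theta$. Being continuous, it defines a variational inequality that is solvable on every nonempty compact convex subset of $\Omega$.

For $x\ne0$, the unit field $n=A/\|A\|$ has radial component $u(s)=a/\sqrt{a^2+b^2}$, which equals $s$ when $\theta=0$. Hence $u(s)\ge s$, and $u'\to1$ uniformly on $[0,R]$ as $\theta\downarrow0$. For a unit vector $v\perp A(x)$, it follows that
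$$\frac{\langle DA(x)v,v\rangle}{\|A(x)\|}=\operatorname{div}n=\frac us+u'\ge\kappa_\theta,\qquad\text{where }\kappa_\theta\to2. \tag{10}$$

Solutions $x,x'$ on sets within distance $\delta$ satisfy
$$\langle A(x),x'-x\rangle\ge-\|A(x)\|\delta,\qquad\langle A(x'),x-x'\rangle\ge-\|A(x')\|\delta. \tag{11}$$
Adding these inequalities shows that $Q=\overline c(F)^2$ is finite, and $Q>0$ by Theorem 3.2. Choose $\delta_j\to0$ and corresponding solutions, with $d_j=\|x_j'-x_j\|$, such that
$$d_j^2/\delta_j\to Q,\qquad x_j\to x,\qquad (x_j'-x_j)/d_j\to v.$$
Since $\delta_j/d_j\to0$, (11) gives $v\perp A(x)$. Adding the inequalities in (11) and dividing by $\delta_j$ gives, in the limit,
$$Q\langle DA(x)v,v\rangle\le2\|A(x)\|.$$
The left-hand side is positive, so $x\neq0$. By (10), $Q\le2/\kappa_\theta\to1$. □

### 4.2. Pseudomonotone problems

Write $x\preceq y$ if $F(x,y)\cap C\ne\emptyset$. We recall three conditions from [2], with positive constants $\eta,\gamma,\ell,\alpha$.

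- (P) *Hölder strong pseudomonotonicity:* $x\preceq y$ implies $F(y,x)+\eta\|x-y\|^\gamma\mathbb B_{\mathbb Y}\subseteq-C$.
- (U) *Upper Hölder continuity:* $F(x,y)\subseteq F(x,y')+\ell\|y-y'\|^\alpha\mathbb B_{\mathbb Y}-C$.
- (Q) *Quasimonotonicity:* for all $x,y$, either $x\preceq y$ or $y\preceq x$.

As in the proof of [2, Theorem 3.3], (P) and (U) give
$$x\preceq y\preceq z\quad\Longrightarrow\quad\eta\|x-y\|^\gamma\le\ell\|x-z\|^\alpha. \tag{12}$$
Indeed, $y\preceq z$ and (U) yield $f\in F(y,x)$ and $c\in C$ with $\|f-c\|\le\ell\|x-z\|^\alpha$. By (P), the ball with center $f-c$ and radius $\eta\|x-y\|^\gamma$ lies in $-C$. Since $C$ is pointed, $0$ is not interior to this ball.

**Corollary 4.6.** *Assume that $F$ is admissible and satisfies* (P) *and* (U) *on $\Omega$. Then $\gamma\ge2\alpha$. If $\gamma=2\alpha$, then $\ell/\eta\ge\rho(\Omega)^\alpha$.*

*Proof.* Let $x,x'$ be solutions on segments $K,K'$ within distance $\delta$. Choose $z=(1-t)x+tx'\in\operatorname{Sol}([x,x'])$. By symmetry we may assume $t\ge1/2$. Take $y\in K$ with $\|y-x'\|\le\delta$. Then $z\preceq x\preceq(1-t)x+ty$, and (12) gives $\eta(t\|x-x'\|)^\gamma\le\ell(t\delta)^\alpha$. Hence
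$$\omega_F(\delta)^\gamma\le\max\{1,2^{\gamma-\alpha}\}\,(\ell/\eta)\,\delta^\alpha.$$
Both assertions follow by comparison with Theorem 3.2. □

For the projection in Theorem 4.1 we have $\alpha=\eta=1$, $\gamma=2$ and $\ell=R$, so both inequalities are equalities.

**Remark 4.7.** Theorem 3.3 of [2] allows $\gamma<2\alpha$. This is consistent with Corollary 4.6, because (P), (U) and (Q) cannot hold together on a two-dimensional disc.

To see this, fix $y$ in such a disc. By (12) and (Q), the sets $\{x\ne y:x\preceq y\}$ and $\{x\ne y:y\preceq x\}$ are disjoint and relatively open, and they cover the punctured disc. So $y$ precedes all other points or follows all of them. Two of any three points are then of the same kind, which gives $x\preceq y\preceq x$ with $x\neq y$, contrary to (12). This type of connectedness argument goes back to Eilenberg [13].

Under these restrictive hypotheses, the exponent $\alpha\beta/\gamma$ can be raised on convex parameter sets. We determine its optimal replacement.

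**Theorem 4.8.** *Let $\alpha,\beta\in\,]0,1]$ and $\gamma\ge\alpha$. Assume that*

(i) *$\Lambda$ is a convex subset of a normed space, and $K:\Lambda\rightrightarrows\Omega$ is globally $\beta$-Hölder;*

(ii) *$F$ satisfies* (P), (U) *and* (Q) *on $K(\Lambda)$.*

*Then there is $c>0$ such that all $x\in\operatorname{Sol}(K(\lambda))$ and $x'\in\operatorname{Sol}(K(\lambda'))$ with $\|\lambda-\lambda'\|\le1$ satisfy*
$$\|x-x'\|\le c\|\lambda-\lambda'\|^\sigma,\qquad\sigma=\frac{\alpha\beta}{\alpha\beta+\gamma(1-\beta)}.$$
*For each such $\alpha,\beta,\gamma$, no larger exponent is valid in general.*

*Proof.* Put $p=\gamma/\alpha$ and $h=\|\lambda-\lambda'\|$. The case $h=0$ follows from (12), so let $h>0$.

Divide $[\lambda,\lambda']$ into $N$ equal parts with nodes $\lambda_i$. By (i), there are $z_i,w_i\in K(\lambda_i)$ with $z_0=x$ and $w_N=x'$, such that consecutive terms of each sequence are within $d=O((h/N)^\beta)$.

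We have $z_0\preceq w_0$ and $w_N\preceq z_N$. By (Q), some $i$ satisfies $z_i\preceq w_i$ and $w_{i+1}\preceq z_{i+1}$. By (Q) again, either $w_{i+1}\preceq z_i\preceq w_i$ or $z_i\preceq w_{i+1}\preceq z_{i+1}$. In both cases (12) bounds $\|z_i-w_{i+1}\|$, and we obtain
$$\|x-x'\|\le(N-1)d+(\ell/\eta)^{1/\gamma}d^{1/p}.$$
For $N=\lceil h^{1-p\sigma/\beta}\rceil$, both terms are $O(h^\sigma)$.

For sharpness, take $\Omega=[0,1]^2$ with the maximum norm, and the cusp
$$\psi(t)=(|t|,|t|^p)\ \text{ for }-1\le t\le0,\qquad\psi(t)=(t,0)\ \text{ for }0\le t\le1.$$
Put $F(\psi(t),y)=-\operatorname{dist}(y,\psi([t,1]))^\alpha$, and define $F$ arbitrarily elsewhere. On the cusp, $\psi(s)\preceq\psi(t)$ means $s\le t$, and (U) and (Q) hold.

Let $s\le t\le s'$ and $e=\|\psi(s)-\psi(s')\|\le1$. If $ss'\ge0$, then $\|\psi(s)-\psi(t)\|\le e$. Otherwise $|s|^p\le e$ and $s'\le|s|+e$. In both cases $\|\psi(s)-\psi(t)\|\le2e^{1/p}$. So (P) holds with $\eta=2^{-\gamma}$.

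Finally, let $K(\lambda)=\psi([-\lambda^\sigma,1])$ for $\lambda\in[0,1]$. For $\lambda'<\lambda$, comparison along the upper branch and across the cusp gives
$$H(K(\lambda),K(\lambda'))\le\min\{p\lambda^{\sigma-1}(\lambda-\lambda'),\lambda^{p\sigma}\}\le p^\beta(\lambda-\lambda')^\beta.$$
Here we used $\min\{a,b\}\le a^\beta b^{1-\beta}$ and $\beta(\sigma-1)+p\sigma(1-\beta)=0$. The solution on $K(\lambda)$ is $\psi(-\lambda^\sigma)$, which is at distance $\lambda^\sigma$ from the solution on $K(0)$. □

Note that $\sigma>\alpha\beta/\gamma$ whenever $\gamma>\alpha$, and that $\sigma=1$ when $\beta=1$.

## 5. Conclusion

In dimension at least two, an equilibrium problem that is uniquely solvable on all segments depends on its constraint set with Hölder exponent at most $1/2$, whatever its objective map. On bounded convex sets with nonempty interior, the optimal asymptotic constant is $\sqrt{2\rho(\Omega)}$. Approximate solution maps can be Lipschitz, but when their values are small, the Lipschitz constant is at least of the order of the reciprocal of their largest diameter.

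The problems constructed in Theorem 3.5 are only shown to be solvable on segments. For problems solvable on all nonempty compact convex subsets, the lower bound still holds, and Theorems 4.1 and 4.5 show that it is sharp on Euclidean balls. We have not determined the optimal constant in this smaller class for other sets $\Omega$.
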